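# Smoothness Counts Twice: The Number of Cost Evaluations for Global Optimization of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Houska and Chachuat proved that a class of non-convex problems in Hilbert space, including optimal control problems, can be solved to $\epsilon$-global optimality in finite run-time. For their optimal control example, the resulting iteration bound is $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$. We determine how far this bound can be improved by methods that access the problem through evaluations of the cost. We consider control-affine systems on a fixed horizon with a fixed number of box-constrained controls. The vector fields are bounded together with their first $k$ derivatives, and the terminal cost has $r$ bounded derivatives. We prove that $\exp(\Theta(\epsilon^{-1/(k\min\{k,r\})}))$ exact evaluations are necessary and sufficient, uniformly over all state dimensions. For $r\ge k$ the exponent is thus $1/k^2$. The lower bound needs only four states and one control, and it allows randomization and derivative information. The upper bound tolerates evaluation errors up to a small multiple of $\epsilon^2$. If adversarial errors of size $\epsilon/4$ are permitted, the sharp exponent becomes $1/k$. These bounds count evaluations, not arithmetic operations.

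**Keywords**

Global optimal control · Oracle complexity · Lower bounds · Branch-and-lift · Iterated integrals

## 1 Introduction

Many methods for optimal control use the model only through simulations: a control is proposed, the system is integrated, and the cost is returned, possibly with sensitivities. In finite dimensions, the price of global optimality in this setting is classical. Minimizing a function of $d$ variables with $k$ bounded derivatives on a cube takes $\Theta(\epsilon^{-d/k})$ evaluations [15]. This estimate gives no information when the variable is a control function.

Houska and Chachuat [12], building on their branch-and-lift algorithm [11], obtained bounds that remain finite in infinite dimensions. Their hypothesis, strong Lipschitz continuity, controls the error made by projecting the variable onto finitely many basis functions. In [12, Example 5] they verify it for $\dot x=f(x)+Bu$ with a linear terminal cost, with a projection error $O(M^{-1/2})$ at order $M$. Inserting this rate into [12, Theorem 2 and Remark 11] gives $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ iterations. No lower bound is given there, and the estimate does not improve when $f$ is smoother.

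A better upper bound can be read off from high-order integration schemes [4, 7, 8]. If the vector fields have $k$ bounded derivatives, then iterated integrals of the control over intervals of length $h$ determine the terminal state up to $O(h^k)$. Rounding these integrals yields a list of $\exp(O(\epsilon^{-1/k}\log(1/\epsilon)))$ controls that always contains an $\epsilon$-global optimum. Ferrucci, Perrée and Lyons [6] have recently optimized the size of such representations for linear equations.

Lower bounds are available for neighboring questions. They include the recovery of general $k$-times differentiable functionals [13], the recovery of ridge functions on a cube [5], the prediction of a known system from samples of an unknown input [9], and dynamic programming with pointwise access to the model [3]. We know of no matching bounds on the number of cost evaluations for finitely smooth control systems.

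This paper supplies such bounds. The exponent $1/k$ suggested by integration schemes is correct when simulations are accurate only to a fixed fraction of $\epsilon$. For accurate simulations it is not. The smoothness of the system can then be used a second time, and the two orders multiply.

### 1.1 Problem Formulation

Let $H:=L_2([0,1];\mathbb R^m)$. We study the problem

$$\inf_{u\in C}F(u),\qquad F(u):=\varphi(x(1,u)),\qquad C:=\{u\in H \mid u(t)\in[-1,1]^m \text{ a.e.}\},\tag{1}$$

where $x(\cdot,u)$ solves

$$\dot x=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad x(0)=0\in\mathbb R^n.\tag{2}$$

Fix integers $k,r,m\ge1$ and a real number $\Lambda\ge2$, and put

$$s:=\min\{k,r\}.$$

**Assumption 1.** *The fields $f_0,\dots,f_m$ are of class $\mathcal C^k$, and $\varphi$ is of class $\mathcal C^r$. For some norm on $\mathbb R^n$, and the induced norms on multilinear maps,*

$$\|D^jf_i\|_\infty\le\Lambda\quad(0\le j\le k),\qquad \|D^j\varphi\|_\infty\le\Lambda\quad(1\le j\le r).$$

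The dimension $n$ is arbitrary. Constants, including those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(k,r,m,\Lambda)$ unless stated otherwise. As in [12], a control $u^*\in C$ is an *$\epsilon$-global optimum* if $F(u^*)<F(u)+\epsilon$ for all $u\in C$.

**Definition 1.** *An* oracle of accuracy $\eta\ge0$ *is a map $\tilde F:H\to\mathbb R$ with $|\tilde F-F|\le\eta$. We denote by $\mathcal N(\epsilon,\eta)$ the least $Q$ for which some algorithm, making at most $Q$ oracle calls, returns an $\epsilon$-global optimum with probability at least $1/2$. This is required for every problem satisfying Assumption 1 and every such oracle. The algorithm may be adaptive and randomized, and it has no other access to the problem.*

**Remark 1.** This model includes branch-and-lift when its bounds on subregions are computed from values of $F$ and from constants valid for the whole class. It excludes methods that inspect a formula for the vector fields, such as interval arithmetic.

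### 1.2 Outline and Contributions

The main result is that, for a constant $c_0>0$ and all sufficiently small $\epsilon$,

$$\log\mathcal N(\epsilon,\eta)\asymp\epsilon^{-1/(ks)}\qquad\text{whenever }0\le\eta\le c_0\,\epsilon^{1+s/k},\tag{3}$$

whereas

$$\log\mathcal N(\epsilon,\epsilon/4)\asymp\epsilon^{-1/k}.\tag{4}$$

Neither estimate has a logarithmic gap. For example, when $k=r=3$, the exponent $2$ derived from [12] becomes $1/3$ for coarse simulations and $1/9$ for accurate ones.

Sect. 2 constructs $\exp(O(1/h))$ controls that reproduce all admissible flows up to $O(h^k)$. Sect. 3 uses such controls to build a surrogate for $F$ from $\exp(O(1/h))$ evaluations. Sect. 4 proves that the surrogate has error $O(h^{ks})$, which is the central step. Sect. 5 gives the matching lower bounds. It also shows that, when $ks\ge3$, no choice of basis or Lipschitz constant makes the a priori estimate of [12] attain (3). Sect. 6 concludes.

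Several ingredients are borrowed. The remainder identity in Sect. 2 is standard in the analysis of Euler schemes [4, 7], and scale-dependent rounding is a classical device for entropy estimates [1]. The surrogate is a time-ordered, multilevel relative of anchored decompositions [14, 16]. The lower bounds implement, within a small control system, the random-sign argument used for ridge functions by Doerr and Mayer [5].

## 2 Finite Dictionaries of Controls

For $0<T\le1$, let $C_T$ be the set of measurable $w:[0,T]\to[-1,1]^m$, and set $w_0:=1$. Restrictions of controls to subintervals are shifted to start at time zero. Let $\Phi_w:\mathbb R^n\to\mathbb R^n$ be the time-$T$ flow of (2) under $w$. Concatenation is written $a*b$, so that $\Phi_{a*b}=\Phi_b\circ\Phi_a$.

The variational equations and Gronwall's lemma give

$$\|D^j(\Phi_w-\mathrm{id})\|_\infty\lesssim T,\qquad 0\le j\le k.\tag{5}$$

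In particular, all these flows are uniformly Lipschitz. Exchanging one piece at a time therefore gives

$$\|\Phi_{w^1*\dots*w^p}-\Phi_{v^1*\dots*v^p}\|_\infty\lesssim\sum_{i=1}^p\|\Phi_{w^i}-\Phi_{v^i}\|_\infty,\tag{6}$$

whenever $w^i$ and $v^i$ have equal durations and the total duration is at most $1$. The constant is independent of $p$.

For a word $\alpha=(\alpha_1,\dots,\alpha_p)$ over $\{0,\dots,m\}$, of length $|\alpha|=p$, define

$$S_\alpha(w):=\int_{0<t_1<\dots<t_p<T}\prod_{i=1}^p w_{\alpha_i}(t_i)\,dt,\qquad f_\alpha:=L_{\alpha_1}\cdots L_{\alpha_p}\mathrm{id},$$

where $L_ig:=Dg\,f_i$. For the empty word, $S_\emptyset=1$ and $f_\emptyset=\mathrm{id}$. We have $|S_\alpha(w)|\le T^{|\alpha|}$. For $1\le|\alpha|\le k+1$, the field $f_\alpha$ and its derivatives up to order $k+1-|\alpha|$ are $O(1)$.

For $|\beta|\le k$, introduce the remainders

$$W_\beta(w):=f_\beta\circ\Phi_w-\sum_{|\alpha|\le k-|\beta|}S_\alpha(w)f_{\alpha\beta},\qquad R(w):=W_\emptyset(w).$$

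They satisfy

$$\|W_\beta(w)\|_\infty\lesssim T^{k+1-|\beta|},\qquad \operatorname{Lip}R(w)\lesssim T^k.\tag{7}$$

Indeed, let $x(t)$ be the trajectory starting at $x$. Repeated use of the fundamental theorem of calculus writes $W_\beta(w)(x)$ as a sum of $|\alpha|$-fold iterated integrals of $f_{\alpha\beta}(x(t_1))$ with $|\alpha\beta|=k+1$. Stopping one step earlier writes $R(w)(x)$ as a sum of $k$-fold iterated integrals of $f_\alpha(x(t_1))-f_\alpha(x)$ with $|\alpha|=k$. These integrands are uniformly Lipschitz in $x$.

Chen's identity [2] states that $S_\gamma(a*b)=\sum_{\alpha\beta=\gamma}S_\alpha(a)S_\beta(b)$. Expanding $\Phi_b\circ\Phi_a$ and using it, we obtain

$$R(a*b)=R(a)+R(b)\circ\Phi_a+\sum_{1\le|\beta|\le k}S_\beta(b)\,W_\beta(a).\tag{8}$$

**Definition 2.** *For $w,\tilde w\in C_T$, set*

$$d(w,\tilde w):=\max_{1\le|\alpha|\le k}T^{-|\alpha|}|S_\alpha(w)-S_\alpha(\tilde w)|,\qquad e(w,\tilde w):=\|R(w)-R(\tilde w)\|_\infty.$$

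Only $e$ depends on the system. By the definition of $R$,

$$\|\Phi_w-\Phi_{\tilde w}\|_\infty\lesssim e(w,\tilde w)+T\,d(w,\tilde w).\tag{9}$$

**Lemma 1.** *Under Assumption 1, there is a constant $c$ such that, for all $\ell\le1/2$ and $a,\tilde a,b,\tilde b\in C_\ell$,*

$$e(a*b,\tilde a*\tilde b)\le(1+c\ell)\big(e(a,\tilde a)+e(b,\tilde b)\big)+c\,\ell^{k+1}\big(d(a,\tilde a)+d(b,\tilde b)\big).$$

*Proof.* Let $1\le|\beta|\le k$ and $q:=k-|\beta|$. We first show that

$$\|W_\beta(a)-W_\beta(\tilde a)\|_\infty\lesssim e(a,\tilde a)+\ell^{q+1}d(a,\tilde a).\tag{10}$$

Fix $x$, and write $f_\beta(x+y)=P(y)+\rho(y)$, where $P$ is the Taylor polynomial of degree $q$. Since $f_\beta$ has $q+1$ bounded derivatives, $\|\rho(y)\|\lesssim\|y\|^{q+1}$ and $\|D\rho(y)\|\lesssim\|y\|^q$. Substitute

$$y(a):=\Phi_a(x)-x=\sum_{1\le|\alpha|\le k}S_\alpha(a)f_\alpha(x)+R(a)(x)$$

into $P$ and expand. This writes $W_\beta(a)(x)-\rho(y(a))$ as a sum of $O(1)$ terms. Each term is a product of factors $S_\alpha(a)$ and of a multilinear map, independent of $a$ and of norm $O(1)$, applied to zero or more copies of $R(a)(x)$.

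Give $S_\alpha$ the weight $|\alpha|$ and $R$ the weight $k+1$. By (7), a term of total weight $j$ is $O(\ell^j)$. Let $\Pi_j(a)$ be the sum of the terms of weight $j$.

We claim that $\Pi_j(a)=0$ for $j\le q$. These sums contain no factor $R$. Hence the compressed controls $a^\lambda(t):=a(t/\lambda)$, which belong to $C_{\lambda\ell}$ for $0<\lambda\le1$, satisfy $\Pi_j(a^\lambda)=\lambda^j\Pi_j(a)$. On the other hand, $W_\beta(a^\lambda)(x)$, $\rho(y(a^\lambda))$ and all terms of weight above $q$ are $O(\lambda^{q+1})$. Thus $\sum_{j\le q}\lambda^j\Pi_j(a)=O(\lambda^{q+1})$ as $\lambda\to0$, which proves the claim. The same holds for $\tilde a$.

In a term of weight at least $q+1$, replace $a$ by $\tilde a$ one factor at a time. Replacing a factor $S_\alpha$ changes the term by $O(\ell^{q+1}d(a,\tilde a))$, and replacing a factor $R$ changes it by $O(e(a,\tilde a))$. Finally, $y(a)$ and $y(\tilde a)$ are $O(\ell)$, so (9) gives

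$$\|\rho(y(a))-\rho(y(\tilde a))\|\lesssim\ell^q\big(e(a,\tilde a)+\ell\,d(a,\tilde a)\big).$$

This proves (10).

Now subtract the two instances of (8). The first terms differ by at most $e(a,\tilde a)$. By (7) and (9), the second terms differ by at most

$$e(b,\tilde b)+O(\ell^k)\big(e(a,\tilde a)+\ell\,d(a,\tilde a)\big).$$

By (7) and (10), the sums differ by $O\big(\ell^{k+1}d(b,\tilde b)+\ell\,e(a,\tilde a)+\ell^{k+1}d(a,\tilde a)\big)$. Adding these bounds completes the proof. □

Lemma 1 shows that a bounded number of bits suffices on each of the shortest intervals, provided that longer intervals are described more precisely.

**Lemma 2.** *Let $T\le1$ and $\tau=2^{-p}T$, with $p\ge0$ an integer. There are a finite set $V(T,\tau)\subset C_T$ and a map $v:C_T\to V(T,\tau)$, depending only on $(k,m,T,\tau)$, such that*

$$\log|V(T,\tau)|\lesssim T/\tau+\log(1/\tau),\qquad \|\Phi_w-\Phi_{v(w)}\|_\infty\lesssim T\tau^k$$

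*for all $w\in C_T$ and all systems satisfying Assumption 1.*

*Proof.* For each dyadic subinterval $I$ of $[0,T]$ of length $2^i\tau$, with $0\le i\le p$, record the numbers

$$|I|^{-|\alpha|}S_\alpha(w|_I)\in[-1,1],\qquad 1\le|\alpha|\le k.$$

Round them down to multiples of $2^{-i(k+1)}$ if $i<p$, and to multiples of $\tau^k$ if $i=p$. The logarithm of the number of possible records is

$$\lesssim\sum_{i<p}2^{p-i}(1+i)+1+\log(1/\tau)\lesssim T/\tau+\log(1/\tau).$$

Choose one control for each record that occurs, and let $v(w)$ be the chosen control with the record of $w$.

Let $e_i$ be the sum of $e(w|_I,v(w)|_I)$ over the dyadic intervals of length $2^i\tau$. By (7), $e_0\lesssim2^p\tau^{k+1}=T\tau^k$. For $i<p$, Lemma 1 gives

$$e_{i+1}\le(1+c\,2^i\tau)\,e_i+c\,2^{p-i}\tau^{k+1}.$$

Since $\sum_{i<p}2^i\tau\le1$, it follows that $e_p\lesssim T\tau^k$. Also $d(w,v(w))\le\tau^k$, so (9) gives the result. □

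## 3 Global Optimization using a Multilevel Surrogate

Selecting the best control in $V(1,h)$ gives accuracy $O(h^k)$. To do better, we also measure how the cost changes when a dictionary control is refined on at most $s$ time intervals. These measurements will predict the effect of refining it everywhere.

### 3.1 Partitioning of the Time Horizon

Let $B\ge2$ be a power of two, and put $h:=B^{-2}$ and $J:=2s$. The *nodes* of level $j\in\{0,\dots,J\}$ are the intervals $[iB^{-j},(i+1)B^{-j}]\subseteq[0,1]$ with $i$ an integer. Nodes of level $J$ are *leaves*, and they have length $h^s$. The other nodes are *internal*, and each has $B$ children. We write a node as $I=[I^-,I^+]$ and call the endpoints of leaves *grid points*.

At level $j$ we use the dictionary $V_j:=V(B^{-j},\min\{h,B^{-j}\})$. By Lemma 2,

$$\log|V_0|\lesssim B^2,\qquad\log|V_1|\lesssim B,\qquad\log|V_j|\lesssim\log B\quad(2\le j\le J).\tag{11}$$

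Given $u\in C$, the *anchor* of a node $I$ of level $j$ is $v_I:=v(u|_I)\in V_j$. Thus

$$\|\Phi_{u|_I}-\Phi_{v_I}\|_\infty\lesssim\begin{cases}|I|\,h^k&\text{for every node,}\\ |I|\,h^{ks}&\text{for every leaf.}\end{cases}\tag{12}$$

For an internal node $I$, let $v'_I$ be the concatenation of the anchors of its children. By (6) and (12),

$$\|\Phi_{v'_I}-\Phi_{v_I}\|_\infty\lesssim|I|\,h^k.\tag{13}$$

### 3.2 Construction of the Surrogate

For a function $\psi:\mathbb R^n\to\mathbb R$, put $K_w\psi:=\psi\circ\Phi_w$. These operators are linear, $K_{a*b}=K_aK_b$, and $F(u)=(K_u\varphi)(0)$.

For grid points $t\le t'$, the maximal nodes contained in $[t,t']$ partition that interval. Let $A[t,t']$ be the product of the operators $K_{v_I}$ over these nodes, in time order. Let $E[t,t']$ be the corresponding product over all leaves in $[t,t']$. Empty products equal the identity. For an internal node, set

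$$\Delta_I:=K_{v'_I}-K_{v_I}.$$

**Definition 3.** *A* chain *of length $p$ is a sequence $\mathbf I=(I_1,\dots,I_p)$ of internal nodes with $I_i^+\le I_{i+1}^-$. Put $t_{\mathbf I}:=I_1^-$ and*

$$G_{\mathbf I}:=\Delta_{I_1}A[I_1^+,I_2^-]\,\Delta_{I_2}\cdots\Delta_{I_p}A[I_p^+,1]\,\varphi.$$

*For the empty chain, put $t_{\mathbf I}:=1$ and $G_{\mathbf I}:=\varphi$. The* surrogate *is*

$$\hat F(u):=\sum_{|\mathbf I|\le s}\big(A[0,t_{\mathbf I}]\,G_{\mathbf I}\big)(0).\tag{14}$$

**Lemma 3.** *There is a set $Z\subset C$, depending only on $(k,s,m,B)$, with $\log|Z|\lesssim1/h$ and the following property. For each $u\in C$, the value $\hat F(u)$ is a sum of $O(h^{-s^2})$ terms $\pm F(z)$ with $z\in Z$. The points and signs depend only on the anchors of $u$.*

*Proof.* There are at most $B^J=h^{-s}$ internal nodes, and hence $O(h^{-s^2})$ chains in (14). Expanding the differences $\Delta_{I_i}$ turns the term of a chain of length $p$ into $2^p$ terms $\pm F(z)$. Each $z$ is a concatenation of anchors along a partition of $[0,1]$ into nodes. Let $Z$ consist of all controls that arise in this way as $u$ ranges over $C$.

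The parent of a maximal node of $[t,t']$ contains $t$ or $t'$ in its interior. There are therefore at most $2B$ maximal nodes per level, and each of our partitions has $O(B)$ members.

The partition consisting of the root contributes at most $|V_0|=\exp(O(B^2))$ controls. In any other partition, each member and its anchor can be chosen in $\exp(O(B))$ ways, by (11). Hence $|Z|\le\exp(O(B^2))=\exp(O(1/h))$. □

### 3.3 Sampling Algorithm

**Algorithm 1: Global optimization from cost evaluations**

---

**Input:** A power of two $B\ge2$; an oracle $\tilde F$.

**Initialization:**

1. Form the set $Z$ of Lemma 3.
2. Form a finite set $Y\subset C$ containing one control for each family of anchors $(v_I)_I$ that occurs.

**Main steps:**

3. Evaluate $\tilde F(z)$ for all $z\in Z$.
4. For each $u\in Y$, compute (14) with $\tilde F(z)$ in place of $F(z)$.

**Output:** A control in $Y$ with the smallest computed value.

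---

**Remark 2.** All queries are feasible and fixed in advance. Steps 1 and 2 do not depend on the system, and we do not estimate the cost of tabulating them. Step 4 makes no oracle calls, but it is expensive. By (11), we have $\log|Y|\lesssim h^{-s}\log(1/h)$. For the choice of $h$ made below, this bounds its arithmetic cost only by $\exp(O(\epsilon^{-1/k}\log(1/\epsilon)))$.

## 4 Convergence Analysis

We begin with an exact formula for the effect of refinement.

**Lemma 4.** *For every $u\in C$ and every grid point $t$,*

$$E[0,t]=A[0,t]+\sum_{\substack{I\subseteq[0,t]\\ I\ \mathrm{internal}}}E[0,I^-]\,\Delta_I\,A[I^+,t].$$

*Proof.* Start with the partition of $[0,t]$ into maximal nodes. Repeatedly replace its leftmost internal member by its children, until only leaves remain. Every internal node in $[0,t]$ is split exactly once, and the left endpoints of the split nodes do not decrease.

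When $I$ is split, all members to its left are leaves. Consider a member to its right. Its parent either is not contained in $[0,t]$, or was split earlier and so has left endpoint at most $I^-$. In both cases, that member is maximal in $[I^+,t]$.

Splitting $I$ therefore changes the time-ordered product of the anchor operators by $E[0,I^-]\Delta_IA[I^+,t]$. Summing these changes proves the identity. □

Estimating products of the $\Delta_I$ raises two difficulties. The difference in (13) loses a factor $h$ with each differentiation. Moreover, the error of (14) involves $s+1$ differences, although only $s$ derivatives may be available. The following seminorms handle both points. They measure derivatives at scale $h$, and they test Lipschitz continuity only at distances of order $h^k$ or more.

**Definition 4.** *For a map $g$ from $\mathbb R^n$ to a normed space, put*

$$[g]:=\sup_{x,y}\frac{\|g(x)-g(y)\|}{\|x-y\|+h^k},\qquad\|g\|_h:=\|g\|_\infty+h\,[g].$$

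*For a scalar function $\psi$, put $|\psi|_0:=[\psi]$. If $\psi$ is of class $\mathcal C^p$ with $p\ge1$, put*

$$|\psi|_p:=\max_{1\le j\le p}h^{j-1}\|D^j\psi\|_h.$$

Directly from the definition,

$$\|g\|_h\le\|g\|_\infty+h\|Dg\|_\infty,\qquad\|g\|_h\le3h^{1-k}\|g\|_\infty,\qquad[g\circ\Phi]\le\max\{1,\operatorname{Lip}\Phi\}\,[g].\tag{15}$$

The norm $\|\cdot\|_h$ is also submultiplicative under pointwise composition of multilinear maps, because $[g_1g_2]\le[g_1]\|g_2\|_\infty+\|g_1\|_\infty[g_2]$.

**Lemma 5.** *Under Assumption 1, the following estimates hold for functions $\psi$ of class $\mathcal C^p$.*

1. $|\varphi|_s\lesssim h^{s-k}$.
2. *$|K_w\psi|_p\lesssim|\psi|_p$ for $0\le p\le k$ and every $w\in C_T$ with $T\le1$.*
3. *$|\Delta_I\psi|_{p-1}\lesssim|I|\,h^{k-1}|\psi|_p$ for $1\le p\le k$ and every internal node $I$.*

*Proof.* For $j<s$, the first inequality in (15) gives $\|D^j\varphi\|_h\lesssim1$. The second gives $\|D^s\varphi\|_h\lesssim h^{1-k}$. Since $s\le k$, assertion 1 follows.

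The same reasoning, applied to (5), gives

$$\|D^j\Phi_w\|_h\lesssim h^{1-j},\qquad1\le j\le k.\tag{16}$$

For $p=0$, assertion 2 follows from the last inequality in (15). For $1\le j\le p$, the chain rule writes $D^j(\psi\circ\Phi_w)$ as a sum of $O(1)$ terms

$$(D^b\psi\circ\Phi_w)\big(D^{j_1}\Phi_w,\dots,D^{j_b}\Phi_w\big),\qquad j_1+\dots+j_b=j,\quad j_i\ge1.$$

Each has $\|\cdot\|_h$-norm $\lesssim h^{1-b}|\psi|_p\,h^{b-j}=h^{1-j}|\psi|_p$. This proves assertion 2.

For assertion 3, let $g:=\Phi_{v'_I}-\Phi_{v_I}$. By (13) and (5), $\|g\|_\infty\lesssim|I|h^k$ and $\|D^kg\|_\infty\lesssim|I|$. For $\|y\|\le1$, the Taylor polynomial of degree $k-1$ of $t\mapsto g(x+thy)$ is therefore $O(|I|h^k)$ on $[-1,1]$. By Lagrange interpolation, so are its coefficients. Polarization now gives $\|D^jg\|_\infty\lesssim|I|h^{k-j}$ for $0\le j\le k$. Hence, by (15),

$$\|D^jg\|_h\lesssim|I|\,h^{k-j},\qquad0\le j\le k-1.\tag{17}$$

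The maps $\Phi^\lambda:=\Phi_{v_I}+\lambda g$, for $0\le\lambda\le1$, are convex combinations of flows. They are thus uniformly Lipschitz and satisfy (16). We have

$$\Delta_I\psi=\int_0^1(D\psi\circ\Phi^\lambda)(g)\,d\lambda.$$

For $0\le j\le p-1$, the $j$-th derivative of the integrand is a sum of $O(1)$ terms

$$(D^{b+1}\psi\circ\Phi^\lambda)\big(D^{j_0}g,D^{j_1}\Phi^\lambda,\dots,D^{j_b}\Phi^\lambda\big),$$

where $j_0+\dots+j_b=j$, $j_0\ge0$, and $j_i\ge1$ for $i\ge1$. By (16) and (17), each has $\|\cdot\|_h$-norm

$$\lesssim h^{-b}|\psi|_p\cdot|I|h^{k-j_0}\cdot h^{b-(j-j_0)}=|I|\,h^{k-j}|\psi|_p.$$

Thus $h^{j-1}\|D^j\Delta_I\psi\|_h\lesssim|I|h^{k-1}|\psi|_p$. For $p\ge2$, take the maximum over $1\le j\le p-1$. For $p=1$, take $j=0$ and use $[\Delta_I\psi]\le h^{-1}\|\Delta_I\psi\|_h$. □

We can now prove the upper bound in (3).

**Theorem 1.** *Under Assumption 1,*

$$\sup_{u\in C}|F(u)-\hat F(u)|\lesssim h^{ks}.\tag{18}$$

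*Consequently, there is a constant $c_0>0$ with the following property. For $0<\epsilon\le1$ and a suitable $B$, Algorithm 1 returns an $\epsilon$-global optimum after $\exp(O(\epsilon^{-1/(ks)}))$ calls to any oracle of accuracy $\eta\le c_0\epsilon^{1+s/k}$.*

*Proof.* Fix $u\in C$ and define

$$X_p:=\sum_{|\mathbf I|=p}\big(E[0,t_{\mathbf I}]G_{\mathbf I}\big)(0),\qquad \hat X_p:=\sum_{|\mathbf I|=p}\big(A[0,t_{\mathbf I}]G_{\mathbf I}\big)(0).$$

Here $X_0$ is the cost of the concatenation of all leaf anchors. By (6) and (12), $|F(u)-X_0|\lesssim h^{ks}$.

Every chain of length $p+1$ arises in exactly one way by prefixing a chain $\mathbf I$ of length $p$ with an internal node contained in $[0,t_{\mathbf I}]$. Lemma 4 therefore gives $X_p=\hat X_p+X_{p+1}$. Since $\hat F(u)=\hat X_0+\dots+\hat X_s$, we obtain

$$X_0-\hat F(u)=X_s-\hat X_s=\sum_{|\mathbf I|=s}\big(G_{\mathbf I}(x_{\mathbf I})-G_{\mathbf I}(x'_{\mathbf I})\big).\tag{19}$$

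The states $x_{\mathbf I}$ and $x'_{\mathbf I}$ are reached at time $t_{\mathbf I}$ using, respectively, the leaf anchors and the anchors of the maximal nodes of $[0,t_{\mathbf I}]$. By (6) and (12), both are within $O(h^k)$ of $x(t_{\mathbf I},u)$.

Each operator $A[t,t']$ is either the identity or a single operator $K_w$. Applying Lemma 5 to the factors of $G_{\mathbf I}$, from right to left, gives

$$[G_{\mathbf I}]=|G_{\mathbf I}|_0\lesssim h^{s(k-1)}\,h^{s-k}\prod_{i=1}^s|I_i|=h^{ks-k}\prod_{i=1}^s|I_i|.$$

The term of $\mathbf I$ in (19) is thus $O(h^{ks}\prod_i|I_i|)$. The lengths of all internal nodes sum to $J$, so

$$\sum_{|\mathbf I|=s}\prod_{i=1}^s|I_i|\le J^s=(2s)^s.$$

This proves (18).

Choose a power of two $B$ such that $h^{ks}\asymp\epsilon$ and the error in (18) is at most $\epsilon/8$. By Lemma 3, oracle errors change the surrogate by $O(\eta h^{-s^2})=O(\eta\,\epsilon^{-s/k})$. This is at most $\epsilon/8$ if $c_0$ is small enough.

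The computed surrogate is then within $\epsilon/4$ of $F$ on $C$. It depends on $u$ only through the anchors, so its minimum over $Y$ is its minimum over $C$. The output therefore has cost at most $\inf_CF+\epsilon/2$. Finally, $\log|Z|\lesssim1/h\asymp\epsilon^{-1/(ks)}$. □

## 5 Lower Bounds

It suffices to use one control, since the remaining control fields can be set to zero. We need Hoeffding's inequality [10]: if $\sigma$ is uniform on $\{-1,1\}^N$ and $a\in[-1,1]^N$ is fixed, then

$$\Pr\Big(\frac1N\sum_{j=1}^N\sigma_ja_j\ge\lambda\Big)\le e^{-N\lambda^2/2}\qquad(\lambda\ge0).\tag{20}$$

**Example 1.** Fix three $\mathcal C^\infty$ functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, is supported in $[1/4,3/4]$, and has integral $1/4$;
- $\zeta$ takes values in $[-1,1]$, and $\zeta(y)=\operatorname{sign}y$ for $|y|\ge1/4$;
- $\vartheta$ takes values in $[0,1]$, vanishes on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.

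For an integer $N\ge1$ and a constant $\kappa\in(0,1]$, put $h:=1/(2N)$ and $\delta:=\kappa h^k/8$. For $\sigma\in\{-1,1\}^N$, consider

$$\dot\xi=1,\qquad\dot y=u,\qquad\dot z=\kappa h^k\,\zeta(y/h)\sum_{j=1}^N\sigma_j\,\chi(\xi/h-j+1),\tag{21}$$

with zero initial state. The summands have disjoint supports. Hence the last right-hand side and its derivatives up to order $k$ are $O(\kappa)$, uniformly in $N$ and $\sigma$.

For every $u\in H$ and all $t\ge1/2$, we have $z(t)=\delta\mu_\sigma(u)$, where

$$\mu_\sigma(u):=\frac1N\sum_{j=1}^N\sigma_ja_j(u),\qquad a_j(u):=\frac4h\int_0^1\chi(t/h-j+1)\,\zeta(y(t)/h)\,dt.$$

The functionals $a_j$ are continuous on $H$, take values in $[-1,1]$, and do not depend on $\sigma$.

Let $u^\sigma\in C$ equal $\sigma_j$ on the first half of $[(j-1)h,jh]$ and $-\sigma_j$ on the second half, for $1\le j\le N$, and let it vanish after time $1/2$. Then $\sigma_jy(t)\ge h/4$ on the support of the $j$-th summand. Therefore $a_j(u^\sigma)=\sigma_j$, and

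$$\max_{u\in C}\mu_\sigma(u)=\mu_\sigma(u^\sigma)=1.\qquad\diamond$$

This system hides $N$ signs in a state of size $h^k$. Passing that state through a threshold with $s$ bounded derivatives produces a cost of size $h^{ks}$.

**Theorem 2.** *For all sufficiently small $\epsilon$, we have $\log\mathcal N(\epsilon,0)\gtrsim\epsilon^{-1/(ks)}$. The bound already holds for systems $\dot x=f(x)+bu$ with a constant vector $b$, at most four states, and the Euclidean norm. If $r\ge k$, the terminal cost can be taken linear. The bound remains valid if each call returns the germ of $F$ at the queried point of $H$, and hence all its derivatives there.*

*Proof.* If $r<k$, use (21) with $\varphi:=-\kappa\delta^r\vartheta(z/\delta)$. If $r\ge k$, append the equation

$$\dot\omega=-\kappa\delta^k\,\vartheta(\xi)\,\vartheta(z/\delta),\qquad\omega(0)=0,$$

and take $\varphi:=\omega$. For a sufficiently small $\kappa$, depending only on $k$, Assumption 1 holds for all $N$ and $\sigma$. Since $\vartheta(\xi)$ vanishes until time $1/2$, both cases give

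$$F_\sigma(u)=-\gamma\,\vartheta(\mu_\sigma(u)),\qquad\gamma\ge\kappa\delta^s/4\gtrsim N^{-ks}.$$

Choose $N\asymp\epsilon^{-1/(ks)}$ such that $\gamma\ge\epsilon$. The minimum of $F_\sigma$ on $C$ is $-\gamma$. Every $\epsilon$-global optimum thus has negative cost, and so satisfies $\mu_\sigma>1/2$. If instead $\mu_\sigma(u)<1/2$, then $F_\sigma$ vanishes in a neighborhood of $u$.

Consider an algorithm making at most $Q$ calls. Fix its random seed and run it on the zero functional. Its queries and output form a set of at most $Q+1$ controls, independent of $\sigma$. Now choose $\sigma$ uniformly. By (20), except with probability $(Q+1)e^{-N/8}$, all these controls satisfy $\mu_\sigma<1/2$. In that event, the run on $F_\sigma$ is identical to the run on the zero functional, and its output is not an $\epsilon$-global optimum.

Averaging over the seed, success probability at least $1/2$ for every $\sigma$ requires $Q+1\ge\frac12e^{N/8}$. □

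Since $\mathcal N(\epsilon,\eta)\ge\mathcal N(\epsilon,0)$, Theorems 1 and 2 prove (3).

**Remark 3.** When the state dimension is unrestricted, the lower bound persists even if each call also reveals the whole state trajectory. Use the maximum norm, and include one copy $z_{\sigma'}$ of the state $z$ for every $\sigma'\in\{-1,1\}^N$. Let only the terminal cost, or the equation for $\omega$, single out $z_\sigma$. Assumption 1 still holds. Whenever $\mu_\sigma(u)<1/2$, the trajectory and cost agree with those obtained by replacing $\vartheta$ with zero. That system does not depend on $\sigma$, so the same proof applies.

Theorem 1 asks for simulations that are more accurate than the optimization tolerance. For $s\ge2$, some requirement of this kind is necessary.

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently small $\epsilon$ and all $0<\eta\le\epsilon/4$,*

$$\tfrac18\exp\big(c\,(\eta/\epsilon)^2\epsilon^{-1/k}\big)\le\mathcal N(\epsilon,\eta)\le\exp\big(O(\epsilon^{-1/k})\big).$$

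*In particular, (4) holds.*

*Proof.* By Lemma 2, there is a dyadic $\tau\asymp\epsilon^{1/k}$ such that $V(1,\tau)$ contains a control with cost at most $\inf_CF+\epsilon/4$. Evaluate all its members and return one with the smallest reported value. Its cost is at most $\inf_CF+\epsilon/4+2\eta<\inf_CF+\epsilon$. This proves the upper bound.

For the lower bound, use (21) with $\varphi:=-z$, so that $F_\sigma=-\delta\mu_\sigma$. Choose $N\asymp\epsilon^{-1/k}$ with $2\epsilon\le\delta\lesssim\epsilon$. Every $\epsilon$-global optimum then satisfies $\mu_\sigma>1/2$. Let the oracle return zero when $|F_\sigma(u)|\le\eta$, and the exact value otherwise.

Compare again with the run in which all answers are zero. By (20), each query of that run receives a nonzero answer with probability at most $2\exp(-N\eta^2/(2\delta^2))$. Its output satisfies $\mu_\sigma>1/2$ with probability at most $e^{-N/8}$. A successful algorithm must therefore satisfy

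$$\tfrac12\le2Q\exp\big(-N\eta^2/(2\delta^2)\big)+e^{-N/8}.$$

For small $\epsilon$ the last term is at most $1/4$, and the bound follows. □

The last example shows that Theorem 1 cannot be obtained by sharpening the projection estimates of [12].

**Example 2.** Consider $\dot y=u$, $\dot z=1-\cos y$ and $F(u):=z(1)$. This problem satisfies Assumption 1 for all $k$ and $r$. Let $P_M$ be the orthogonal projection onto any subspace of $H$ of dimension $M+1$.

Divide $[0,1]$ into $N:=2(M+1)$ equal cells. For $a\in[-1,1]^N$, let $u^a$ equal $a_j$ on the first half of cell $j$ and $-a_j$ on the second half. The polytope $\{a\in[-1,1]^N\mid P_Mu^a=0\}$ is nonempty and is cut out of the cube by at most $M+1$ equations. At any of its vertices, at least $M+1$ coordinates equal $\pm1$. Each corresponding cell contributes $\gtrsim N^{-3}$ to $F(u^a)$, and the other contributions are nonnegative. Since $F(0)=0$,

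$$\sup_{u\in C}|F(u)-F(P_Mu)|\gtrsim(M+1)^{-2}.$$

By [12, Theorem 1 and Definition 5], the left-hand side is at most the quantity $L\,\overline{\mathcal R}_C(M,\mathcal G)$ used there. The a priori lifting order $\overline M$ of [12, Lemma 2] is therefore $\gtrsim\epsilon^{-1/2}$ for small $\epsilon$, whatever the basis, the regular set $\mathcal G$ and the constant $L$. The associated box count is at least exponential in $\overline M$, so it cannot match (3) when $ks\ge3$. This limits the a priori estimate, and says nothing about the actual run of branch-and-lift on this instance. ⋄

## 6 Conclusions

Under Assumption 1, global optimization of a box-constrained control-affine system takes $\exp(\Theta(\epsilon^{-1/(k\min\{k,r\})}))$ exact cost evaluations in the worst case. The upper bound is independent of the state dimension, and four states suffice for the lower bound. For $k=r=1$, the bound $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ derived from [12] can thus be lowered to $\exp(O(1/\epsilon))$ evaluations and no further. For $r\ge k$, the exponent decreases with the square of $k$. The second factor of $k$ is lost when evaluations carry adversarial errors of size $\epsilon/4$.

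Two questions remain open here. We have not determined the complexity at all intermediate oracle accuracies: for the rate in (3), Theorem 1 shows that $\eta\le c_0\epsilon^{1+s/k}$ is sufficient, while Theorem 3 shows that $\eta\lesssim\epsilon^{1+(s-1)/(2ks)}$ is necessary. We also do not know whether the arithmetic work can be reduced to the same order as the number of evaluations.
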